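# Directed Complete Quantum Information Orders Are Unique up to One Maximally Mixed Qubit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantum information orders introduced by van de Wetering. Every directed complete order of this kind is contained in the maximum eigenvalue order, and coincides with it once both states are tensored with a maximally mixed qubit. The maximum eigenvalue order is therefore the only directed complete one in which this qubit can be cancelled. Without assuming completeness, we also show that no quantum information order has von Neumann entropy, or any Rényi entropy of finite positive order, as a monotone. Chapter 1 contains the definitions. Chapter 2 develops the geometry of orders that allow mixing. Chapter 3 finds comparisons that every quantum information order must make, and Chapter 4 proves unicity.

## Introduction

A number such as entropy says how much is known about a system. An order on states can say more, namely that one state of knowledge refines another. Coecke and Martin [4] constructed such an order, and van de Wetering [1, 3] showed that it is one of many. This raises the question of whether natural axioms single out one order.

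For density operators, [1] proposes a list of axioms, and calls an order satisfying them a *quantum information order* (Definition 1.1.1). The main example is the *maximum eigenvalue order*
$$\rho\sqsubseteq^+\pi\iff E(\rho,\pi):=\frac{\rho}{\rho^+}-\frac{\pi}{\pi^+}\ \ge\ 0,$$
where $\rho^+$ is the largest eigenvalue of $\rho$. It is hypothesised in [1, §3.4] that this is the only quantum information order that is a domain, or perhaps the only closed one. The argument there assumes that the order is pulled back from the Löwner order, and is presented as incomplete. The strongest unicity theorem we know of is [2, Theorem 13]. It covers the orders $\rho/f(\rho)\ge\pi/f(\pi)$ with $f$ a continuous scalar function.

We assume nothing about the form of the order. We only ask for directed completeness, which follows both from being a domain and from being closed.

**Theorem A.** *Let $\sqsubseteq$ be a directed complete quantum information order, and write $E=E(\rho,\pi)$.*

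1. *If $\rho\sqsubseteq\pi$, then $E\ge0$.*
2. *If $E\ge 0$ and $\operatorname{Tr}E\ge2\|E\|$, then $\rho\sqsubseteq\pi$.*

**Corollary B.** *For every directed complete quantum information order, with $\bot_2$ the maximally mixed qubit,*
$$\rho\sqsubseteq^+\pi\iff\rho\otimes\bot_2\sqsubseteq\pi\otimes\bot_2\iff\rho\otimes\rho\sqsubseteq\pi\otimes\pi .$$
*In particular, $\sqsubseteq^+$ is the only such order for which $\rho\otimes\bot_2\sqsubseteq\pi\otimes\bot_2$ implies $\rho\sqsubseteq\pi$.*

The last condition says that an uncorrelated fair coin creates no new comparisons. It is a special case of the independence from an environment discussed in [1, §3.3]. We do not claim the hypothesis of [1] without this condition.

Entropy is not monotone for $\sqsubseteq^+$ [2, §4], and one might hope that a different order does better. None does.

**Theorem C.** *For every quantum information order, directed complete or not, and every $0<\alpha<\infty$, there are $\rho\sqsubseteq\pi$ in dimension $10$ whose Rényi entropies satisfy $H_\alpha(\rho)<H_\alpha(\pi)$. This includes the von Neumann entropy $H_1$.*

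The difficulty is that the tensor axiom only speaks about product states, which form a thin set. The mixing axiom carries this information to the other states. It says that the chord of an increasing path is increasing, and this forces the extremal barriers of the order to be hyperplanes. A hyperplane can then be tested on product states.

## 1 Orderings

### 1.1 Definitions

Let $DO(n)$ be the set of density operators on $\mathbb C^n$, and $\bot_n=I/n$. We write $A\le B$ if $B-A$ is positive semidefinite, and $A<B$ if it is positive definite. Scalars stand for multiples of the identity, $\|\cdot\|$ is the operator norm, and $P_v$ is the projection onto a unit vector $v$. The eigenspace of the largest eigenvalue is called the *top* eigenspace.

**Definition 1.1.1** ([1, §3.4]). A *quantum information order* is a family of partial orders $\sqsubseteq$ on the spaces $DO(n)$ with the following properties.

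- $\bot_n$ is the least element, and the pure states are the maximal elements.
- Whether $\rho\sqsubseteq\pi$ holds is unchanged by conjugating both states by a unitary, or by padding both with zero rows and columns.
- *Mixing:* $\rho\sqsubseteq\pi$ implies $\rho\sqsubseteq(1-t)\rho+t\pi\sqsubseteq\pi$ for $0\le t\le1$.
- *Composing:* $\rho_1\sqsubseteq\pi_1$ and $\rho_2\sqsubseteq\pi_2$ imply $\rho_1\otimes\rho_2\sqsubseteq\pi_1\otimes\pi_2$.
- *Kernel inclusion:* $\rho\sqsubseteq\pi$ implies $\ker\rho\subseteq\ker\pi$.

The order is *directed complete* if every directed subset of each $DO(n)$ has a join. Domains are directed complete by definition, and so are orders whose uppersets and downsets are closed [1, §1.3].

Throughout, $\sqsubseteq$ is a quantum information order. Directed completeness is assumed only in Chapter 4.

A *state* is a nonzero positive operator, standing for its normalisation. Diagonal states are written as vectors. Applying mixing twice gives the *segment property*:
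$$x\sqsubseteq y\implies \alpha x+\beta y\sqsubseteq\alpha'x+\beta'y\qquad\text{if }\alpha\beta'\ge\alpha'\beta,\tag{S}$$
where the coefficients are nonnegative and both sides are nonzero.

### 1.2 Some examples

The order $\sqsubseteq^+$ is a closed quantum information order and a domain, and any tensor factor $\kappa$ can be cancelled from $\rho\otimes\kappa\sqsubseteq^+\pi\otimes\kappa$ [1, §§3.2–3.3].

The other example in [1] is the minimal eigenvalue order $\sqsubseteq^-$. It compares invertible states by $x/x^-\le y/y^-$, where $x^-$ is the least eigenvalue. An invertible $x$ is below a singular $y$ if $\ker y$ meets the lowest eigenspace of $x$ nontrivially.

This order is stated in [1] to be directed complete, which would contradict Theorem A, but that statement needs a correction. The chain $(t,1,1)$, $t\ge1$, has the upper bounds $(1,1,0)$ and $(1,0,1)$, and no invertible upper bound. A join would have a nonzero kernel contained in the kernels of both these bounds, which is impossible.

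### 1.3 Basic properties

**Lemma 1.3.1.** *Let $x$ be a state and $t\ge0$.*

- (a) $x+tI\sqsubseteq x$.
- (b) *$x\sqsubseteq(x-c)_+$ for $0\le c<x^+$, where $(\cdot)_+$ is the positive part.*
- (c) *If the range of a state $y$ lies in the top eigenspace of $x$, then $x\sqsubseteq x+ty\sqsubseteq y$.*

*Proof.* Part (a) is mixing applied to $I\sqsubseteq x$. Using it on the support of $x$, we can lower all nonzero eigenvalues equally until one of them vanishes. Repeating this gives (b). For $c$ close to $x^+$, the state $(x-c)_+$ is the least state on the top eigenspace. This gives (c). ∎

A vector in $\mathbb R^N$ is *generic* if its entries are positive and distinct. A *sector* is the set of generic vectors whose entries are in a given order. Write the sorted entries as $x_{(1)}>\dots>x_{(N)}>x_{(N+1)}=0$, and define the *gap ratios*
$$g_i(x)=\frac{x_{(i)}-x_{(i+1)}}{x_{(i+1)}-x_{(i+2)}},\qquad 1\le i\le N-1 .$$
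Up to scale, these are coordinates on each sector.

**Lemma 1.3.2.** *If $x,y$ lie in the same sector and $g_i(x)\le g_i(y)$ for all $i$, then $x\sqsubseteq y$.*

*Proof.* We have $x\sqsubseteq x+t(x-x_{(i+1)})_+$. This step multiplies $g_i$ by $1+t$ and fixes the other ratios. ∎

## 2 The Geometry of Mixing

Mixing is the betweenness axiom of decision theory, which for total preferences leads to flat indifference sets [5]. Partial orders of this kind also appear in timelike Funk geometry [6], and we borrow the language of causality. The results of this chapter need no continuity of the cones involved. The detour argument is in the spirit of the first variation argument in [7], and the penalisations are standard for viscosity solutions [8].

### 2.1 Cones

Let $V$ be a real vector space of Hermitian matrices, with Euclidean norm $|\cdot|$. Let $\Omega\subseteq V$ be an open convex cone of states.

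**Definition 2.1.1.** Let $\preceq$ be a relation on $\Omega$ that is unchanged by rescaling either argument, and let $\prec$ be its interior in $\Omega\times\Omega$. We call $\preceq$ *admissible* if:

- it contains $\sqsubseteq$;
- it has property (S);
- $x\preceq y$ implies $x\preceq z$ whenever $y\sqsubseteq z$ or $y\prec z$.

A vector $v$ is *timelike* at $x$ if $x-\varepsilon v\prec x+\varepsilon v$ for some $\varepsilon>0$. These vectors form a set $C(x)$, which may be empty or all of $V$. A vector $f$ is *free* if $x\sqsubseteq x+tf$ whenever $t>0$ and both points lie in $\Omega$.

The order $\sqsubseteq$ itself is admissible. Fix an admissible relation. The third condition shows that $\prec$ is transitive, and that $x\prec y\sqsubseteq z\prec z'$ implies $x\prec z'$. The relation $\prec$ also has property (S) when $\alpha\beta'>\alpha'\beta$, because the linear map on pairs is then invertible.

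**Lemma 2.1.2.**

- (a) *The set $\{(x,v):v\in C(x)\}$ is open. Each $C(x)$ is a convex cone, and $C(x)+\mathbb Rx=C(x)$.*
- (b) *$x\prec x+v$ if and only if $v$ is timelike at every point of $[x,x+v]$.*
- (c) *If $x-\varepsilon v\sqsubseteq x+\varepsilon v$ in $\Omega$ for some $\varepsilon>0$, and $C(x)\ne\emptyset$, then $v\in\overline{C(x)}$.*
- (d) *If $f$ is free and $x\prec y$, then $x-sf\prec y+tf$ for $s,t\ge0$, provided these points lie in $\Omega$. Hence $C(x)+tf\subseteq C(x)$, and $f\in\overline{C(x)}$ if $C(x)\neq\emptyset$.*

*Proof.* Openness of the set in (a) is immediate. In (b), one direction follows by lengthening the segment slightly and using (S). The other follows from compactness, (S) and transitivity.

If $v,v'\in C(x)$, both are timelike near $x$. So for small $\varepsilon$,
$$x-\varepsilon(v+v')\prec x+\varepsilon(v-v')\prec x+\varepsilon(v+v'),$$
which proves convexity. Scale invariance gives the last claim of (a).

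For (c), take $u\in C(x)$ and $\eta>0$. For small $\varepsilon$,
$$x-\varepsilon(v+\eta u)\prec x-\varepsilon v\sqsubseteq x+\varepsilon v\prec x+\varepsilon(v+\eta u).$$

For (d), points $x',y'$ near $x-sf$ and $y+tf$ satisfy $x'\sqsubseteq x'+sf\prec y'-tf\sqsubseteq y'$, so $x'\preceq y'$. ∎

By (b) and transitivity, **the chord of a timelike polygonal path is timelike at each of its points**.

Fix a vector $u$, and let $\Omega_u$ be the open set where $u$ is timelike. For $x\in\Omega_u$ put
$$\Sigma_x=\{w\in V^*:w(u)=1,\ w\ge0\text{ on }C(x)\},$$
$$\phi(x,v)=\sup\{\lambda:v-\lambda u\in C(x)\}=\min_{w\in\Sigma_x}w(v).$$
The last equality is the separation theorem, with $\min\emptyset=+\infty$. We write $\Sigma(Z)=\bigcup_{x\in Z}\Sigma_x$. Lemma 2.1.2(a) gives the following facts.

- The function $\phi$ is lower semicontinuous, and $\phi(x,v+\lambda u)=\phi(x,v)+\lambda$.
- We have $\phi(x,v)>0$ exactly on $C(x)$, and $\phi(x,v)\ge0$ exactly on $\overline{C(x)}$.
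- Every $w\in\Sigma_x$ has $w(x)=0$.
- The map $x\mapsto\Sigma_x$ has closed graph, and $\Sigma(Z)$ is compact for compact $Z\subseteq\Omega_u$.

### 2.2 Detours

**Lemma 2.2.1.** *Let $0<a<R$, $\Lambda>0$ and $T\ge4R^2\Lambda/a$. Suppose the rectangle*
$$\{p+sv+tu:|s|\le R,\ |t|\le T\}$$
*lies in $\Omega_u$. Suppose that $\phi(\cdot,v)>-\Lambda$ on it, and that $\phi(\cdot,v)>0$ where $|s|\le a$. Then $\phi(\cdot,v)\ge0$ where $|t|\le T/2$.*

*Proof.* Put $\kappa=1-a/R$. Cross the rectangle in direction $v$ where $|s|\le a$, and in direction $v+\Lambda u$ elsewhere. This path is timelike, and its chord has direction $v+\kappa\Lambda u$.

By translating the path along $u$, we can make the chord pass through any point with $|t|\le T-2R\Lambda$ while the path stays in the rectangle. So the hypotheses on $\phi$ hold with $(\kappa\Lambda,\,T-2R\Lambda)$ in place of $(\Lambda,T)$. Iterate. The total loss in $T$ is $2R\Lambda/(1-\kappa)\le T/2$. ∎

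We call $(\nu,w)\in V^*\times V^*$ a *proximal subgradient* of $\phi$ at $(m,v)$ if $\phi(m,v)$ is finite and, for some constant $c$ and all small $x,y$,
$$\phi(m+x,v+y)\ge\phi(m,v)+\nu(x)+w(y)-c(|x|^2+|y|^2).\tag{1}$$

**Lemma 2.2.2.** *In this situation $w\in\Sigma_m$, $w(v)=\phi(m,v)$, and $\nu$ is a multiple of $w$.*

*Proof.* Let $w'\in\Sigma_m$ attain $\phi(m,v)$. Then (1) gives $w'(y)\ge w(y)-c|y|^2$ for small $y$, so $w=w'$. Subtracting a multiple of $u$ from $v$, we may assume $\phi(m,v)=0$.

First suppose $\mu=|\nu(v)|>0$. For small $R$, put $v'=v-\frac14\mu Ru$ and $p=m\pm Rv'$, with the sign of $\nu(v)$. On the rectangle for $(p,v')$ with $T=R^{3/2}$, inequality (1) gives
$$\phi(p+sv'+tu,v')\ge\tfrac34\mu R-\mu|s|-O(R^{3/2}).$$
Lemma 2.2.1 applies with $a=R/2$ and $\Lambda=\mu R$. It gives $\phi(m,v')\ge0$, whereas $\phi(m,v')=-\mu R/4$. Hence $\nu(v)=0$.

Now suppose $\nu$ is not a multiple of $w$, and choose $h$ with $w(h)=0$ and $\nu(h)=1$. For small $\varepsilon$, put
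$$p=m+\varepsilon^9h,\qquad v_\pm=v\pm\varepsilon^5h-\tfrac12\varepsilon^9u,\qquad R=\varepsilon^4,\qquad T=\varepsilon^{10}.$$
On the two rectangles, (1) gives
$$\phi(p+sv_\pm+tu,v_\pm)\ge\tfrac12\varepsilon^9-O(s^2+\varepsilon^{10}).$$
Lemma 2.2.1 applies with $a=\varepsilon^5$ and $\Lambda=O(\varepsilon^8)$, since $R^2\Lambda/a=O(\varepsilon^{11})$. So $v'_\pm=v_\pm+\frac14\varepsilon^9u$ is timelike where $|t|\le T/2$. Therefore
$$p-Rv'_+\prec p\prec p+Rv'_- .$$
The endpoints are $m\mp R(v-\frac14\varepsilon^9u)$. Thus $\phi(m,v)>\varepsilon^9/4$, a contradiction. ∎

### 2.3 Walls

A point of a compact convex set is *exposed* if it is the unique minimiser of some linear functional. By Straszewicz's theorem, the set is the closed convex hull of its exposed points [9, §18].

**Theorem 2.3.1.** *Let $D=\{x:M(x)>0\}\subseteq\Omega_u$ be bounded, where $M$ is an affine map into Hermitian matrices. Suppose $\Sigma(D)$ is bounded, and let $w_0$ be an exposed point of its closed convex hull $K$. Then $w_0\in\Sigma_p$ for every $p\in D$ with $w_0(p)=0$.*

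We call such a functional $w_0$ a *wall* of $D$.

*Proof.* Choose $k\in V$ such that $w_0$ is the unique minimiser of $w(k)$ on $K$. Add an affine function to $-\log\det M$ to obtain a smooth strictly convex $\psi\ge0$ with $\psi(p)=0$, which tends to infinity at $\partial D$. For $\eta>0$, minimise
$$\phi(x,v)+\eta\psi(x)+|v-k|^2/\eta\qquad\text{over }D\times V.$$
We have $\inf_{x\in D}\phi(x,k)=w_0(k)$, and $\phi(x,v)\ge w_0(k)-c|v-k|$ for some constant $c$. So a minimiser $(x_\eta,v_\eta)$ exists. As $\eta\to0$, we have $v_\eta\to k$ and $\limsup\phi(x_\eta,v_\eta)\le w_0(k)$.

Lemma 2.2.2 gives $w_\eta\in\Sigma_{x_\eta}$ such that $w_\eta(v_\eta)=\phi(x_\eta,v_\eta)$ and $d\psi(x_\eta)$ is a multiple of $w_\eta$. The first property forces $w_\eta\to w_0$. By the second, $x_\eta$ minimises $\psi$ on $D\cap\ker w_\eta$.

That set contains the point $p-w_\eta(p)u$, which tends to $p$. Hence $\psi(x_\eta)\to0$, so $x_\eta\to p$. The closed graph of $\Sigma$ gives $w_0\in\Sigma_p$. ∎

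### 2.4 Convexity

**Theorem 2.4.1.** *Suppose every compact subset of $\Omega$ lies in some $\Omega_u$. Let $\Gamma\subseteq\Omega$ be path connected. If $k\in\overline{C(x)}$ for all $x\in\Gamma$, then the same holds for all $x$ in the convex hull of $\Gamma$.*

*Proof.* Any finitely many points of $\Gamma$ lie on a path in $\Gamma$. This path lies in an open convex set $\Omega'\subseteq\Omega_u$ for some $u$. So it suffices to show, for each $c<0$, that the components of the open set $\{x\in\Omega':\phi(x,k)>c\}$ are convex.

Let $\gamma$ be a path in this set from $x_0$ to $x_1$. Choose a compact convex $Z\subseteq\Omega'$ containing $\gamma$ in its interior. We may assume $\Sigma(Z)\ne\emptyset$. Define
$$G(x,h,v)=\min\{w(v)+L|z-x-\lambda h|^2:\ z\in Z,\ w\in\Sigma_z,\ 0\le\lambda\le1\}.$$
By lower semicontinuity, we can take $L$ so large that $G(\gamma(\tau),0,k)>c$ for all $\tau$. We also require $w(k)+L|z-p|^2>c$ whenever $z\in\partial Z$, $w\in\Sigma_z$, and $p$ is in the convex hull of $\gamma$.

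Put $\xi_\tau=(x_0,\gamma(\tau)-x_0,k)$. We claim that if $G(\xi_\tau)\le c$, then $G$ is independent of $(x,h)$ near $\xi_\tau$. Given this, the set $\{\tau:G(\xi_\tau)\le c\}$ is open and closed and omits $0$, so it is empty. Then $\phi(\cdot,k)\ge G(\xi_1)>c$ on $[x_0,x_1]$, as required.

To prove the claim, note that near such a $\xi_\tau$ every minimiser has $0<\lambda<1$ and $z\in\operatorname{int}Z$. The function $G$ is concave after subtracting a quadratic. So it has a second order Taylor expansion almost everywhere, by Alexandrov's theorem [8, Appendix]. Its gradient is continuous on the set where it exists [9, §25].

At a point of differentiability, every minimiser gives the gradient:
$$G_v=w,\qquad G_x=-2L\langle z-x-\lambda h,\cdot\rangle,\qquad G_h=\lambda G_x.\tag{2}$$
Optimality in $\lambda$ gives $G_x(h)=0$. For small $a,b$ we also have
$$\phi(z+a,v+b)\ge G(x+a,h,v+b)-L|z-x-\lambda h|^2,$$
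with equality at $a=b=0$. So almost everywhere, $(G_x,G_v)$ is a proximal subgradient of $\phi$ at $(z,v)$, and $G_x$ is a multiple of $G_v$. Consequently, almost everywhere, $G_x=0$ or $G_v(h)=0$.

Suppose $G_x\ne0$ at a point of differentiability $\xi=(x,h,v)$. Then the second alternative holds almost everywhere near $\xi$. Since $G$ is locally Lipschitz,
$$G(x',h',v'+\alpha h')=G(x',h',v')$$
for $(x',h',v')$ near $\xi$ and small $\alpha\ne0$. So $G$ is differentiable at $\xi'=(x,h,v+\alpha h)$, and the chain rule gives $G_h(\xi)=G_h(\xi')+\alpha w$, where $w=G_v(\xi)\neq0$.

On the other hand $w(h)=0$, so a minimiser at $\xi$ is also a minimiser at $\xi'$. Then (2) gives $G_h(\xi)=G_h(\xi')$, a contradiction. Hence $G_x=G_h=0$ almost everywhere near $\xi_\tau$, which proves the claim. ∎

## 3 Forced Comparisons

### 3.1 Spread differences

**Definition 3.1.1.** An operator $E$ is *$r$-spread* if $E>0$ and $\operatorname{Tr}E>r\|E\|$.

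This is an open condition. If it holds, $rE/\operatorname{Tr}E$ has eigenvalues in $(0,1)$ with sum $r$. So it is a convex combination of projections of rank $r$.

For a projection $P$ on $\mathbb C^d$, let $V$ consist of the operators $aP\oplus A$, with $a$ real and $A$ Hermitian on $\ker P$. Define the *cube* and its *centre points* by
$$Q=\{aP\oplus A:0<A<a\},\qquad c(s)=P+s(I-P),\quad 0<s<1 .$$
By Lemma 1.3.1, $P$ and $-I$ are free on $Q$.

**Theorem 3.1.2.** *Let $d=rm$ with $r\ge2$, and let $P$ have rank $q$ with $1\le q<m$. Let $\preceq$ be admissible on $Q$, and suppose $c(s)\prec c(s')$ for some $s,s'$. Then $P\oplus A\preceq P\oplus B$ whenever $0<B<A<1$ and $A-B$ is $r$-spread.*

*Proof.* **Step 1: $u=P-I$ is timelike everywhere.** Call $x$ good if $C(x)$ contains some $v\in\operatorname{span}(P,I)$. Then $u\in C(x)$, because $u=\eta v+\alpha P-\beta I$ with $\alpha,\beta>0$ for small $\eta>0$.

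Let $x$ be good, $f\in\{P,-I\}$ and $t\ge0$. Lemma 2.1.2(d) gives $x-\varepsilon u\prec x+tf$ and $x-tf\prec x+\varepsilon u$. So adding or subtracting multiples of $P$ or $I$ preserves goodness, as long as we stay in $Q$.

The good set is an open cone containing $c(s)$. So for any $x\in Q$, the point $x+t\,c(s)$ is good for large $t$. Subtracting $tsI$ and then $t(1-s)P$ shows that $x$ is good.

**Step 2: $\Sigma(Q)$ is bounded.** For $0\le\varepsilon\le\frac14$, put
$$D_\varepsilon=\{aP\oplus A:1<a<2,\ \varepsilon a<A<(1-\varepsilon)a\}.$$
Every $w$ in the closed convex hull of $\Sigma(Q)$ satisfies $w(P)\ge0\ge w(I)$ and $w(P)-w(I)=1$. Hence $|w(c_0)|\le1$ for $c_0=\frac34(P+I)$. Fix a closed ball $Z\subseteq D_{1/4}$ around $c_0$.

For $\varepsilon>0$, Theorem 2.3.1 applies to $D_\varepsilon$. A wall that vanishes somewhere on $Z$ lies in the compact set $\Sigma(Z)$. A wall that does not has norm at most the reciprocal of the radius of $Z$. So the walls, and hence the sets $\Sigma(D_\varepsilon)$, are bounded uniformly in $\varepsilon$. Thus $\Sigma(Q)=\Sigma(D_0)$ is bounded.

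**Step 3: walls are crossed in one direction only.** Let $w$ be a wall of $D_0$. We claim:
$$\text{there are no states }x\sqsubseteq y\text{ in }\overline Q\text{ with }w(x)>0>w(y).\tag{3}$$
Otherwise $x+tI\sqsubseteq y+tP$, and for small $t$ the signs are the same. The interior of this segment lies in $Q$. So by (S) and rescaling, we may assume $x,y\in D_0$. Let $p\in[x,y]$ be the zero of $w$. Then $w\in\Sigma_p$, and Lemma 2.1.2(c) gives $w(y-x)\ge0$, a contradiction.

**Step 4: testing a wall on product states.** Write $w(0\oplus A)=\operatorname{Tr}(WA)$, and choose a basis of $\ker P$ in which $W$ is diagonal, with entries $w_j$. We claim that the $r$ largest entries have sum at most $0$.

Suppose not. Let $J$ be their index set, let $i\in J$ index the largest, and let $O$ be the set of remaining indices. For a set $S$ of indices, let $1_S$ be the corresponding diagonal projection. For $S\subseteq O$, write $P_S=P+1_S$. Consider the statement
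$$(*_\ell)\qquad w(P_S)\ge0\ \text{ for all }S\subseteq O\text{ with }\operatorname{rank}P_S\le\ell .$$
It holds for $\ell=q$. We show that $(*_\ell)$ implies $(*_{r\ell})$ for $q\le\ell\le m-1$. Note that $P_O$ has rank $r(m-1)\ge r\ell$.

Let $P_{S'}$ have rank $r\ell$, and choose $S\subseteq S'$ with $P_S$ of rank $\ell$. For $s,t\in[0,1]$, put
$$x(s,t)=P_S+s\,1_{S'\setminus S}+t\,(1_{\{i\}}+s\,1_{J\setminus\{i\}}).$$
Up to permutation and padding, this is $(1,\dots,1,t)\otimes(1,s,\dots,s)$, with factors of length $\ell+1$ and $r$. Composing gives $x(s,1)\sqsubseteq x(s,0)$. Moreover,
$$w(x(s,1))-w(x(s,0))\ge\delta:=\min\Big(w_i,\sum_{j\in J}w_j\Big)>0 .$$
We have $w(x(0,0))=w(P_S)\ge0$. If $w(x(1,0))=w(P_{S'})$ were negative, some $s$ would give $-\delta<w(x(s,0))<0$. This contradicts (3), so $w(P_{S'})\ge0$.

For $S''\subseteq S'$ we have $P_{S'}+1_{\{i\}}\sqsubseteq P_{S''}$, and $w$ is positive on the left side. So (3) gives $w(P_{S''})\ge0$. This proves $(*_{r\ell})$.

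By induction $w(P_O)\ge0$. But then $w(I)=w(P_O)+\sum_{j\in J}w_j>0$, which is false. This proves the claim.

It follows that $\operatorname{Tr}(W\Pi)\le0$ for every projection $\Pi$ of rank $r$. So for $r$-spread $E$, we have $w(-(0\oplus E))\ge0$ for every wall, and hence for every $w\in\Sigma(Q)$. Applying this to $E-\varepsilon$ and adding $\varepsilon u$ shows that $-(0\oplus E)$ is timelike everywhere. Lemma 2.1.2(b) finishes the proof. ∎

### 3.2 Crossing sectors

To use Theorem 3.1.2 we need one comparison between centre points that survives perturbation. We first work with diagonal states, keeping the positions of the largest and smallest entries fixed.

In this section $N=2n\ge6$, $V=\mathbb R^N$ with standard basis $e_j$, and
$$\Omega=\{x:x_1>x_j>x_N>0\text{ for }1<j<N\}.$$
The indices $1<j<N$ are called *middle* indices. The admissible relation is $\sqsubseteq$ itself. The vectors $e_1$ and $-I$ are free.

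**Lemma 3.2.1.** *Let $x\in\Omega$ be generic. In every sector contained in $\Omega$, all points with sufficiently large gap ratios are above $x$.*

*Proof.* By Lemma 1.3.2 it suffices to reach one point of each sector. By transitivity it suffices to reach the sector obtained by exchanging the entries of ranks $i$ and $i+1$, for $2\le i\le N-2$.

Let $0=\alpha_1<\dots<\alpha_n$, with the $N$ numbers $\alpha_p,\alpha_p+1$ distinct. Put
$$x_\alpha(\varepsilon)=(\varepsilon^{\alpha_1},\dots,\varepsilon^{\alpha_n})\otimes(1,\varepsilon),\qquad 0<\varepsilon<1.$$
This vector is generic, and its gap ratios tend to infinity as $\varepsilon\to0$. After a permutation that puts it in the sector of $x$, it is therefore above $x$ for small $\varepsilon$.

For any second sequence $\alpha'$ of this kind, Lemma 1.3.2 on each factor and composing give $x_\alpha(\varepsilon)\sqsubseteq x_{\alpha'}(\varepsilon')$ for sufficiently small $\varepsilon'$. So we only need $\alpha$ and $\alpha'$ whose sectors differ by the desired exchange. Take all increments $\delta_p=\alpha_{p+1}-\alpha_p$ equal to $2$, with the following exceptions.

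- For $i=2p$, use $\delta_p=2$ in $\alpha$ and $\delta_p=\frac12$ in $\alpha'$.
- For $i=2p+1$, use $(\delta_p,\delta_{p+1})=(\frac12,\frac34)$ in $\alpha$ and $(\frac12,\frac14)$ in $\alpha'$.

In each case exactly the ranks $i$ and $i+1$ are exchanged. ∎

**Lemma 3.2.2.** *Every compact subset of $\Omega$ lies in some $\Omega_u$.*

*Proof.* Let $x\in\Omega$ be generic, $j$ a middle index, and $\lambda>0$. By Lemma 3.2.1, $x$ is below a vector whose $j$th entry is $\lambda$ and whose other entries, except the first, are arbitrarily small. By mixing we may add this vector to $x$. A slight change of weight keeps the sum generic.

Repeating this for each $j$ gives the following. If $z\ge0$ is supported on the middle indices, then $x$ is below generic points of $\Omega$ that are arbitrarily close to $x+z$ in all entries but the first.

Now fix $z$ with $z_1=z_N=0$ and with distinct positive middle entries. Let $p\in\Omega$. For small $\varepsilon$, the points $x=p-\varepsilon z$ and $y=p+\varepsilon z$ are generic and lie in $\Omega$. Choose $x'$ near $x$ with strictly larger gap ratios, and $y'$ near $y$ with strictly smaller ones, scaled so that $x'_N=y'_N$. Then $y'-x'$ has positive middle entries.

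By the previous paragraph, $x'\sqsubseteq y''$ for some $y''$ in the sector of $y$ with $g_i(y'')<g_i(y)$ for all $i\ge2$. Lemma 1.3.2 gives, for large $t$,
$$x\prec x'\sqsubseteq y''\prec y+te_1 .$$
Passing to the midpoint gives $p+\frac t2e_1\prec y+te_1$. Since $e_1$ is free, $p\prec y+te_1$. So $z+(t/\varepsilon)e_1\in C(p)$.

The open sets $\Omega_{z+te_1}$ therefore cover $\Omega$, and they increase with $t$. ∎

### 3.3 Spending the lowest eigenvalue

**Theorem 3.3.1.** *Let $d\ge9$ be an odd multiple of $3$. Let $0\le B<A<1$ on $\mathbb C^{d-1}$, with $A-B$ $3$-spread. Then in dimension $N=d+1$,*
$$(1\oplus A\oplus0)+tI\ \sqsubseteq\ 1\oplus B\oplus0\qquad\text{for all }t>0 .$$

*Proof.* We may assume $B>0$. Otherwise replace $B$ by $(B+\varepsilon)/(1+\varepsilon)$ and use Lemma 1.3.1(a) in dimension $d$.

Let $Q$ be the cube in dimension $d$ for $P=P_{e_1}$. Pad its elements with one zero, and define
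$$x\preceq y\iff x+tI\sqsubseteq y\ \text{ for all }t>0,$$
where $I$ is the identity in dimension $N$. This relation contains $\sqsubseteq$, and $x\preceq y\sqsubseteq z$ implies $x\preceq z$. It has property (S), because
$$\alpha x+\beta y+\alpha tI\ \sqsubseteq\ \alpha'x+\beta'y+\alpha'tI\ \sqsubseteq\ \alpha'x+\beta'y .$$
If $(y,z)$ is an interior pair of $\preceq$ and $x\preceq y$, then $x+tI\sqsubseteq y+\eta x+\eta tI\sqsubseteq z$ for small $\eta>0$. So $\preceq$ is admissible.

By Theorem 3.1.2 with $r=3$, it remains to find two centre points that form an interior pair of $\preceq$. In the rest of the proof, $\Omega$, $\prec$ and $C$ are those of Section 3.2.

**Step 1: a connected set.** Fix a middle index $j$. Let $T$ consist of the vectors
$$(1,\sigma_2,\dots,\sigma_n)\otimes(1,\theta),\qquad \tfrac14\le\theta<1,\quad 1>\sigma_p>\sigma_n>0\ \ (1<p<n),$$
with the entries $1,\theta,\sigma_n\theta$ placed at positions $1,j,N$ and the others placed in any way. Then $T\subseteq\Omega$, and $T$ has finitely many path connected pieces, one for each placement.

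Raising the leading entry of the first factor moves a point of $T$ up, in the direction $e_1+\theta e_j$. By Lemma 2.1.2(c) and (d), the vector
$$k_j=e_1+\vartheta e_j$$
lies in $\overline{C(x)}$ for all $x\in T$ and $0<\vartheta\le\frac14$.

Choose a compact convex $Z\subseteq\Omega$ that meets every piece of $T$. Each $p\in Z$ has $p\prec y$ for some generic $y$, by Lemma 3.2.2. By Lemma 3.2.1, $y$ is below a generic vector whose second largest entry is the $j$th. By Lemma 1.3.1(b) and (c), that vector is below $k_j$ for all small $\vartheta$.

By compactness, for one $\vartheta>0$ a whole neighbourhood of $Z$ lies below $k_j$. So $k_j\in\overline{C(x)}$ on $Z$ as well. Apply Theorem 2.4.1 to $Z\cup T$. It shows that $k_j\in\overline{C(x)}$ throughout the convex cone $H$ generated by $T$. We may use the same $\vartheta$ for all $j$.

**Step 2: the hull reaches a centre point.** Describe the points with $x_1=1$ and $x_N=0$ as $(x_j;\,x')$, where $x'$ lists the other $N-3$ middle entries.

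Let $\theta\to1$ and $\sigma_n\to0$, and let each other $\sigma_p$ tend to $0$ or $1$. This shows that $\overline H$ contains $(1;x')$ for every $0/1$ vector $x'$ of even weight. The convex hull of these vectors $x'$ has $(\frac12,\dots,\frac12)$ as an interior point.

Next take $\theta=\frac14$, let $\sigma_n\to0$ and the other $\sigma_p\to1$, and average over placements. This shows that $\overline H$ contains $(\frac14;\beta,\dots,\beta)$, where $\beta=\frac58\cdot\frac{N-4}{N-3}>\frac14$.

The open segment between $(1;\frac12,\dots,\frac12)$ and $(\frac14;\beta,\dots,\beta)$ contains a centre point $c(s)$, with $s$ independent of $j$. Hence $\overline H$ contains a ball $U$ around $c(s)$ in $\mathbb R^d\times\{0\}$. We can take the same ball for all $j$. Since also $I\in\overline H$, the open convex set
$$U'=\{x+tI:x\in U,\ t>0\}$$
lies in $H$, for every $j$.

**Step 3: an interior pair.** On $U'$ the cone $\overline{C(x)}$ contains $e_1$, $-I$ and all the $k_j$. These vectors form a basis of $\mathbb R^N$, so their strictly positive combinations are timelike on $U'$. Consequently,
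$$x+tI\sqsubseteq y+\tfrac t2I$$
whenever $t>0$, $x,y\in U$, and $y-x$ is a strictly positive combination of $e_1$ and the $k_j$.

Put $b=e_1+\sum_jk_j$. For small $\varepsilon$, the points $c'=c(s)+\varepsilon b$ and $c''=c(s)+2\varepsilon b$ lie in $U$ and are multiples of centre points. Let $x,y\in Q$ be close to $c(s)$ and $c''$. Each can be diagonalised by a unitary that fixes $e_1$ and $e_N$, and such a unitary fixes $c'$. Therefore
$$x+tI\ \sqsubseteq\ c'+\tfrac t2I\ \sqsubseteq\ y+\tfrac t4I\ \sqsubseteq\ y .$$
So $(c(s),c'')$ is an interior pair of $\preceq$. ∎

### 3.4 Entropy

The Rényi entropy of a density operator is $H_\alpha(\rho)=\frac1{1-\alpha}\log\operatorname{Tr}\rho^\alpha$, with $H_1(\rho)=-\operatorname{Tr}\rho\log\rho$. For $0<\alpha<\infty$ it is continuous, additive under tensor products, and unchanged by padding.

*Proof of Theorem C.* For $\alpha\ne1$, the derivative of $H_\alpha$ along the states $(1,\tau,\frac12)$ at $\tau=1$ is
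$$\frac{\alpha}{1-\alpha}\Big(\frac1{2+2^{-\alpha}}-\frac25\Big)<0 .$$
For $\alpha=1$ it is $-\frac2{25}\log2<0$. So for small $\varepsilon>0$, the state $1\oplus A=(1,1,\frac12)\otimes I_3$ has strictly smaller entropy than $1\oplus B=(1,1-\varepsilon,\frac12)\otimes I_3$.

Here $A-B$ is $\varepsilon$ times a projection of rank $3$ on $\mathbb C^8$. For small $\eta>0$, the pair $A-\eta$, $B-2\eta$ satisfies the hypotheses of Theorem 3.3.1 with $d=9$. For small $\eta$ and $t$, the resulting comparison in dimension $10$ strictly increases $H_\alpha$. ∎

## 4 Unicity of the Maximum Eigenvalue Order

From now on $\sqsubseteq$ is directed complete.

### 4.1 The upper bound

**Lemma 4.1.1.** *Let $\Pi\ne0,I$ be a projection. The chain $\omega_\delta=\Pi+\delta(I-\Pi)$, $0<\delta\le1$, has join $\Pi$.*

*Proof.* The chain increases as $\delta$ decreases, and $\Pi$ is an upper bound. The join is invariant under the unitaries that commute with $\Pi$, so it has the form $a\Pi+b(I-\Pi)$. It is below $\Pi$.

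If $b>a$, the segment from the join to $\Pi$ passes through a multiple of $I$. Mixing then puts the join below the least element, which is impossible. If $0<b\le a$, the join is a member of the chain, but the chain has no greatest member. So $b=0$. ∎

**Lemma 4.1.2.** *If $\rho\sqsubseteq\pi$ and the largest eigenvalue of $\rho$ is simple, then $\rho\sqsubseteq^+\pi$.*

*Proof.* We amplify a violation of $\sqsubseteq^+$ until it contradicts kernel inclusion. Scale so that $\rho^+=\pi^+=1$. Suppose some unit vector $\xi$ satisfies
$$\langle\xi,\rho\xi\rangle<\alpha<\alpha_1=\langle\xi,\pi\xi\rangle .$$
Let $\lambda\in(0,1)$ bound the eigenvalues of $\rho$ other than $1$, and put $\kappa=(1-\lambda)/4$. Choose $M$ with $\kappa(\alpha_1/\alpha)^M\ge32$.

Let $X=\rho^{\otimes M}$ and $Y=\pi^{\otimes M}$, acting on a space $\mathcal H$. Embed $\mathcal H\oplus\mathcal H$ properly in $\mathbb C^N$, where $N-1$ is an odd multiple of $3$ and $\kappa(N-3)>3$. Composing and padding give
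$$X_s:=X\oplus sX\oplus0\ \sqsubseteq\ Y_s:=Y\oplus sY\oplus0 .$$

Let $e$ be a unit top eigenvector of $X$ in the first copy of $\mathcal H$. Let $v=\xi^{\otimes M}$ in the second copy, and let $f$ be a unit vector orthogonal to both copies. Write $1\oplus B\oplus0$ for block operators with respect to $e$, $\{e,f\}^\perp$ and $f$.

Fix $0<\delta\le\kappa$, and put $\omega_\delta=I-(1-\delta)(P_v+P_f)$. Say that $\beta>0$ is *attained* if
$$\omega_\delta\sqsubseteq1\oplus B\oplus0\quad\text{for some }0\le B<1\text{ with }\langle v,Bv\rangle\ge\beta .$$
In a suitable basis, $\omega_\delta=(1,\dots,1,\delta)\otimes(1,1)$. This is below $(1,\dots,1,\delta)\otimes(1,0)$, which we can arrange to have entries $1,\delta,0$ at $e,v,f$. Adding $P_e$ and halving shows that $\delta/2$ is attained.

Suppose $\beta$ is attained by $y=1\oplus B\oplus0$. By mixing, $\omega_\delta\sqsubseteq x:=(1-\kappa)\omega_\delta+\kappa y$. The state $x$ is a multiple of $(1\oplus A\oplus0)+tI$ for some $t>0$, where
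$$A=\frac{(1-\kappa)(1-\delta)(1-P_v)+\kappa B}{1-(1-\kappa)\delta}<1 .$$

For $\zeta=av+\zeta'$ in $\{e,f\}^\perp$ with $\zeta'\perp v$, we have $|a|\sqrt\beta\le\|B^{1/2}\zeta\|+\|\zeta'\|$. Squaring gives $B+(1-P_v)\ge\frac12\beta P_v$. Since $(1-\kappa)(1-\delta)\ge\lambda+2\kappa$, we obtain
$$A\ \ge\ (\lambda+\kappa)(1-P_v)+\tfrac12\kappa\beta P_v .$$

Put $s=\min\big(\lambda/2,\ \kappa\beta/(8\alpha^M)\big)$, and write $X_s=1\oplus B'\oplus0$. On the second copy of $\mathcal H$, the triangle inequality for $X^{1/2}$ gives $X\le2\alpha^MP_v+2(1-P_v)$. Hence
$$B'\ \le\ \lambda(1-P_v)+\tfrac14\kappa\beta P_v .$$
So $A-B'$ is positive definite, has norm less than $1$, and has trace at least $\kappa(N-3)>3$. It is therefore $3$-spread, and Theorem 3.3.1 gives
$$\omega_\delta\sqsubseteq x\sqsubseteq X_s\sqsubseteq Y_s .$$

Let $e'$ be a unit top eigenvector of $Y$ in the first copy. Then $Y_s\sqsubseteq\frac12(Y_s+P_{e'})$. A unitary on the first copy takes $e'$ to $e$ and fixes $\omega_\delta$. So $\frac12s\alpha_1^M$ is attained. By the choice of $M$, this number is at least $2\beta$ unless $s=\lambda/2$.

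Attained values are less than $1$, so after finitely many repetitions we reach $s=\lambda/2$. Thus $\omega_\delta\sqsubseteq Y_{\lambda/2}$ for every $\delta\le\kappa$, in a dimension that does not depend on $\delta$. Lemma 4.1.1 gives $I-P_v-P_f\sqsubseteq Y_{\lambda/2}$. Kernel inclusion then gives $Y_{\lambda/2}v=0$, whereas $\langle v,Y_{\lambda/2}v\rangle=\frac\lambda2\alpha_1^M>0$. ∎

*Proof of Theorem A(1).* First note that $\rho\sqsubseteq P_e$ implies that $e$ is an eigenvector of $\rho$. Indeed, for large $t$ the state $\rho+tP_e$ has a simple largest eigenvalue and is below $P_e$. By Lemma 4.1.2, $e$ is its top eigenvector.

In fact $e$ is a top eigenvector of $\rho$. Otherwise, let $e_0$ be a unit top eigenvector of $\rho$, and choose $t$ so that $e$ and $e_0$ are both top eigenvectors of $\rho+tP_e$. Lemma 1.3.1(c) then puts $\rho$ below the pure state of $(e+e_0)/\sqrt2$. This vector is not an eigenvector of $\rho$, contradicting the previous paragraph.

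Now let $\rho\sqsubseteq\pi$, and let $e$ be a unit top eigenvector of $\pi$. Then $\rho\sqsubseteq P_e$, so $e$ is also a top eigenvector of $\rho$. With $\pi_\varepsilon=\pi+\varepsilon P_e$, we have $\rho\sqsubseteq\pi_\varepsilon$, and so $\rho+\varepsilon\pi_\varepsilon\sqsubseteq\pi_\varepsilon$. The left side has a simple largest eigenvalue. Apply Lemma 4.1.2 and let $\varepsilon\to0$. ∎

### 4.2 The lower bound

**Lemma 4.2.1.** *For every state $x$, the chain $x+tI$, $t>0$, has join $x$.*

*Proof.* Let $z$ be the join. Then $x+tI\sqsubseteq z\sqsubseteq x$ for all $t>0$. By Theorem A(1) and closedness of $\sqsubseteq^+$, we get $x\sqsubseteq^+z\sqsubseteq^+x$. ∎

**Lemma 4.2.2.** *Fix $P$ and $r$. Suppose $P\oplus A\sqsubseteq P\oplus B$ whenever $0<B<A<1$ and $A-B$ is $r$-spread. Then the same conclusion holds whenever*
$$0\le B\le A\le1,\qquad\operatorname{Tr}(A-B)\ge r\|A-B\|,\qquad 1-B\text{ is }r\text{-spread}.$$

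*Proof.* Put $x=P\oplus A$ and $y=P\oplus B$. For $t>0$, the state $x+tI$ is a multiple of $P\oplus A_t$, where
$$A_t-B=\frac{(A-B)+t(1-B)}{1+t}$$
is $r$-spread. Since this condition is open, for small $\varepsilon>0$ we have
$$x+tI\sqsubseteq x+tI+\varepsilon P\sqsubseteq y+\varepsilon I\sqsubseteq y .$$
Now use Lemma 4.2.1. ∎

If $B<1$ and we pad with at least four zeros, then $1-B$ has norm $1$ and trace at least $4$. So for $r\le3$, the last hypothesis can always be arranged by padding.

*Proof of Theorem A(2).* Theorem 3.3.1 and Lemma 4.2.1 give the hypothesis of Lemma 4.2.2 for $P$ of rank one and $r=3$, in every dimension $d\ge9$ that is an odd multiple of $3$. By padding, $1\oplus A\sqsubseteq1\oplus B$ therefore holds in every dimension, whenever $0<B<A<1$ and $A-B$ is $3$-spread.

Let $d_0\ge6$ be even. Positive scalars on $\mathbb C^{d_0-1}$ are $3$-spread. So for $0<s-\eta<s+\eta<1$ and all sufficiently small Hermitian $Z$,
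$$1\oplus(s+\eta)\ \sqsubseteq\ 1\oplus(s+Z)\ \sqsubseteq\ 1\oplus(s-\eta).\tag{4}$$

Now let $P$ be a projection of any rank $q\ge1$ in dimension $qd_0$. Call a linear space $S$ of Hermitian operators on $\ker P$ *tame* if, for all $s,\eta$ as above and all sufficiently small $Z\in S$,
$$c(s+\eta)\sqsubseteq c(s)+Z\sqsubseteq c(s-\eta).$$
Tensoring (4) with $I_q$ and using unitary invariance shows that the line spanned by any projection of rank $q$ on $\ker P$ is tame.

A sum of two tame spaces is tame. Indeed, a small element of the sum is $Z_1+Z_2$ with both terms small, and
$$c(s+\eta)\sqsubseteq c(s+\tfrac\eta2)+2Z_1\sqsubseteq c(s)\sqsubseteq c(s-\tfrac\eta2)+2Z_2\sqsubseteq c(s-\eta).$$
The midpoint of the second and fourth terms is $c(s)+Z_1+Z_2$, so mixing applies.

Since $\dim\ker P>q$, the projections of rank $q$ span the Hermitian operators on $\ker P$. The whole space is therefore tame. In particular, all points of the cube near $c(\frac34)$ lie below $c(\frac12)$, and all points near $c(\frac14)$ lie above it. So Theorem 3.1.2 applies to $\sqsubseteq$ itself, with $r=2$ and $m=qd_0/2$. This gives the hypothesis of Lemma 4.2.2 for $P$ and $r=2$.

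Finally, let $\rho^+=\pi^+=1$, and suppose $E=\rho-\pi\ge0$ and $\operatorname{Tr}E\ge2\|E\|$. Let $P$ be the projection onto the top eigenspace of $\pi$, and let $q$ be its rank. Since $\pi\le\rho\le1$, we can write $\rho=P\oplus A$ and $\pi=P\oplus B$, with $B<1$. Pad with at least four zeros to a dimension $qd_0$ as above, and apply Lemma 4.2.2. ∎

### 4.3 Last steps

*Proof of Corollary B.* Put $a=\rho/\rho^+$, $b=\pi/\pi^+$ and $E=a-b$. If either tensor comparison holds, Theorem A(1) gives $a\otimes I_2\ge b\otimes I_2$ or $a\otimes a\ge b\otimes b$. Evaluating on product vectors gives $E\ge0$.

Conversely, let $E\ge0$. The operator $E\otimes I_2$ has trace at least twice its norm, so Theorem A(2) gives the first comparison.

For the second, put $m=(a+b)/2$. The relevant difference is
$$E'=a\otimes a-b\otimes b=E\otimes m+m\otimes E\ge0 .$$
Splitting off a common top eigenvector of $a$ and $b$, write $m=1\oplus m'$ and $E=0\oplus E_0$. Then
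$$\|E'\|\le\max(1,2\|m'\|)\,\|E_0\|\le(1+\|m'\|)\,\|E_0\|\le\operatorname{Tr}m\,\operatorname{Tr}E=\tfrac12\operatorname{Tr}E' .$$
So Theorem A(2) applies again.

If $\bot_2$ can be cancelled, the first equivalence says that $\sqsubseteq$ equals $\sqsubseteq^+$. The order $\sqsubseteq^+$ itself is directed complete and allows this cancellation, by Section 1.2. ∎

## Conclusion

Among directed complete quantum information orders, the maximum eigenvalue order is the greatest. So no two of them contradict each other, and the axioms do fix a direction of information content. All of them agree with $\sqsubseteq^+$ in the presence of one maximally mixed qubit, and also on two copies of each state.

This direction is not that of von Neumann entropy. For a directed complete quantum information order, the Rényi entropies of order $0\le\alpha\le\infty$ that never increase are exactly two. One is $H_0=\log\operatorname{rank}$, by kernel inclusion. The other is the min-entropy $H_\infty=-\log\rho^+$, by taking the trace in Theorem A(1). Theorem C excludes all the others, even without completeness.

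Some questions suggested by these results:

- Theorem A does not decide the pairs with $E\ge0$ and $\operatorname{Tr}E<2\|E\|$. Can all possible behaviours on these pairs be described, and is the constant $2$ optimal?
- What does cancellation of $\bot_2$ imply without directed completeness?
- Is there a similar unicity theorem for the order on quantum channels defined in [2]?
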